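# Completeness for Knowledge Pooling: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong's *Permissible Knowledge Pooling* states that the system **IKS** of knowledge sharing is sound and strongly complete. As printed, this is false: soundness fails in a model with four states. We prove a corrected theorem for the update that acts on every cell of the recipient, which is the update used in Dong's proofs. We add auxiliary modalities and replace the interaction axioms, one of them by an infinitary rule. When agents exchange basic epistemic formulas, the new system is sound and strongly complete over all models. For richer messages the update is defined circularly, and the theorem holds over all solutions of that definition. The proof is one Henkin construction on a tree and uses no bisimulation.

## 1 Motivation

What does an agent learn when another tells her everything he knows? Can each thing she learns be traced to a single sentence of his? Dong [6] studies such communication through an operator $[a\triangleright b]$, read as "after $a$ shares his knowledge with $b$". The main theorem of that paper says that its system **IKS** is sound and strongly complete [6, Section 4.3]. A companion theorem says the same of the static system **AK**. Both systems answer our second question positively, and this is one source of trouble.

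**Example 1.1 (Many Hypotheses).** A customer entertains infinitely many false hypotheses. A server can refute each of them, but any one of its messages refutes only finitely many. Full disclosure eliminates all the hypotheses, although no single message does.

> **Research Question:** Which completeness theorem holds for knowledge sharing, and how simply can it be proved?

The answer has two parts.

1. The printed theorems are false (Proposition 3.1), so we cannot prove them as they stand. Moreover, compactness fails, so strong completeness requires an infinitary rule.
2. It suffices to say that *each eliminated state is eliminated by some message*. We state this as a rule, using modalities that iterate Dong's agent-dependent knowledge. The resulting system is sound and strongly complete (Theorem 3.3), for any finite set of agents, any set of premises and any nesting of updates.

Section 2 fixes the semantics, including two points at which the definitions of [6] need interpretation. Section 3 gives the counterexamples and the completeness proof, which uses only elementary normal modal logic. Section 4 discusses earlier work, and Section 5 concludes.

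## 2 Theory of Knowledge

### 2.1 Static Information

Fix a finite set $\mathcal I$ of agents and a countably infinite set $Prop$ of atoms. An *act* $e$ is an expression $a\triangleright b$ with $a,b\in\mathcal I$. A *history* is a finite sequence of acts, and $\varepsilon$ is the empty history.

**Definition 2.1 (Language).** The language $\mathcal L^*$ is given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K^\sigma_c\varphi\mid[e]\varphi,$$
where $p\in Prop$, $c\in\mathcal I$, $\sigma$ is a history and $e$ is an act. We write $K_c$ for $K_c^\varepsilon$, $K^a_b$ for $K_b^{a\triangleright b}$, and $[e_1\dots e_n]$ for $[e_1]\cdots[e_n]$.

The formula $K_c^\sigma\varphi$ says that the information $c$ would have after $\sigma$ shows $\varphi$ to be true now. The *basic* language $\mathcal L_{IK}$ has only the modalities $K_c$. Dong's $\mathcal L_{AK}$ adds the modalities $K^a_b$ to it, and $\mathcal L_{IKS}$ adds the modalities $[e]$.

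**Definition 2.2 (Models).** A *model* $\langle W,\{R_c\},V\rangle$ consists of a nonempty set $W$, an equivalence relation on $W$ for each agent, and a valuation. A *structure* $M=\langle W,\{R^\sigma_c\},V\rangle$ has an equivalence relation for each agent and each history. It *expands* the model with $R_c=R_c^\varepsilon$. The structure $M|_\tau$ has $R_c^{\tau\sigma}$ in place of $R_c^\sigma$. Atoms and connectives are interpreted as usual, and
$$\begin{aligned}
M,w\models K_c^\sigma\varphi&\iff M,u\models\varphi\text{ for all }u\in R_c^\sigma[w],\\
M,w\models[e]\varphi&\iff M|_e,w\models\varphi.
\end{aligned}$$

### 2.2 Knowledge Sharing

Fix a set $\mathcal S\subseteq\mathcal L^*$ of *messages* that contains the atoms and is closed under $\neg$, $\wedge$ and every $K_c$. Write $w\equiv_a^\sigma u$ when $w$ and $u$ agree in $M|_\sigma$ on $K_a\psi$ for all $\psi\in\mathcal S$.

Equivalently, in $M|_\sigma$ the state $u$ satisfies every message that $a$ knows at $w$. One direction follows from reflexivity. For the other, whichever of $K_a\psi$ and $\neg K_a\psi$ holds at $w$ is itself a message that $a$ knows there. Thus $\equiv^\varepsilon_a[w]$ is the set written $\equiv_{a:w}[w]$ in [6].

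**Definition 2.3 (Sharing Models).** A structure is a *sharing model* if, for every history $\sigma$ and act $e=a\triangleright b$,
$$R_b^{\sigma e}=R_b^\sigma\cap{\equiv_a^\sigma}\qquad\text{and}\qquad R_c^{\sigma e}=R_c^\sigma\quad\text{for }c\ne b.$$

If $M$ is a sharing model, so is $M|_e$. Two comments relate this definition to [6].

*Extent of the update.* Read literally, Definition 2.4 of [6] refines only the cell $R_b[w]$ of the evaluation point. We call this the *local* update. The proofs in [6], beginning with that of Lemma 2.6, use the *uniform* update $R_b\cap{\equiv_a}$, and so do we.

*Circularity.* If $\mathcal S=\mathcal L_{IK}$, then $\equiv_a^\sigma$ depends only on $V$ and the relations $R_c^\sigma$. Definition 2.3 is then a recursion on $\sigma$, so **every model has exactly one expansion to a sharing model**. If messages may contain $K_b^a$ or $[e]$, as they do in [6], the definition is a system of equations, and validity refers to all its solutions. Our proof covers every choice of $\mathcal S$.

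Let $X_c^\sigma$ record what $c$ is told during $\sigma$. It is the set of Boolean combinations of $\top$ and the formulas
$$[\tau]K_a\psi,\qquad\text{where }\psi\in\mathcal S\text{ and }\tau\,(a\triangleright c)\text{ is an initial segment of }\sigma.$$

**Lemma 2.4.** *A structure $M$ is a sharing model if and only if, for all $c$ and $\sigma$,*
$$R_c^\sigma=\{(w,u)\in R_c : w\text{ and }u\text{ agree in }M\text{ on }X_c^\sigma\}.\tag{$\dagger$}$$

*Proof.* For $\sigma=\varepsilon$ the right-hand side is $R_c$. Appending $a\triangleright b$ to $\sigma$ leaves $X_c^\sigma$ unchanged if $c\ne b$. If $c=b$, it adds the generators $[\sigma]K_a\psi$, and agreement on these is $\equiv_a^\sigma$. So the right-hand sides obey the equations of Definition 2.3, and the claim follows by induction on $\sigma$. ∎

## 3 Axiomatization and Completeness

### 3.1 The Printed Systems

Let $a\neq b$ and $e=a\triangleright b$. The first two axioms below belong to **IKS** and the third to **AK**.

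- (Int⁻) $\ [e]K_c\varphi\leftrightarrow K_c[e]\varphi$, for $c\ne b$
- (Int⁺) $\ [e]K_b\varphi\to\bigvee_\psi\big(K_b[e](\psi\to\varphi)\wedge K_a[e]\psi\big)$
- (Cl) $\ K_a^b\varphi\to\bigvee_\psi\big(K_a\psi\wedge K_b(\psi\to\varphi)\big)$

The next proposition explains why a correction is needed. The completeness proof does not depend on it.

**Proposition 3.1.**

1. *Under the local update, Int⁻ fails in a model with four states.*
2. *Int⁺ fails in a sharing model with four states.*
3. *Cl fails in a countable sharing model.*
4. *If $\mathcal S\subseteq\mathcal L_{IKS}$, then $\mathcal L_{IKS}$ is not compact over sharing models. Hence no sound system for it is strongly complete if consistency is tested on finite subsets, as in [6, Definition 4.4].*

*Proof.* We use two models. In both, agents other than $a,b$ have the identity relation, and unmentioned atoms are false.

- The *chain* has states $0,1,2,3$. The $a$-cells are $\{0,1\},\{2,3\}$, the $b$-cells are $\{0\},\{1,2\},\{3\}$, and $p$ holds at $1$ and $3$.
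- The *grid* has states $\mathbb N\times\mathbb N$. Agent $a$ sees the first coordinate, $b$ sees the second, and $p$ holds on the diagonal. For $n\ge1$, the atom $q_n$ holds where the first coordinate is $n$, and $r_n$ holds where the second is $n$.

In both models, distinct states of a cell differ on an atom. Distinct states of a $b$-cell also differ on a basic formula $K_a\psi$, and those of an $a$-cell differ on a basic formula $K_b\psi$. In the chain, use $K_a\neg K_bp$, $K_b\neg p$ and $K_bp$. In the grid, use $K_aq_n$ and $K_br_n$.

Consequently, whatever $\mathcal S$ is, each model has a unique expansion to a sharing model: an act $c\triangleright c$ changes nothing, and every other act makes the recipient's relation the identity. To see the latter, suppose that the recipient's relation is not yet the identity. Either the sender's is, and he knows the values of all atoms, or all relations are still the initial ones and the formulas just listed apply.

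(1) In the chain, $K_a\neg K_bp$ holds at $0$ and $1$ and fails at $2$. The local update at $0$ changes nothing, so $[e]K_a\neg K_bp$ holds at $0$. The local update at $1$ separates $1$ from $2$, so $[e]K_bp$ holds at $1$. Hence $K_a[e]\neg K_bp$ fails at $0$.

(2) In the chain, $[e]K_bp$ holds at $1$. Every relation of $M|_e$ is $R_a$ or the identity, so $n\mapsto n+2\pmod 4$ is an automorphism of $M|_e$. Suppose that $K_a[e]\psi$ holds at $1$. Then $[e]\psi$ holds at $0$, and hence at $2$, where $p$ fails. So $K_b[e](\psi\to p)$ fails at $1$.

(3) In the grid, $K_a^bp$ holds at $o=(0,0)$. Suppose that $K_a\psi$ holds at $o$, and choose $n\geq 1$ such that $q_n,r_n$ do not occur in $\psi$. Exchanging $0$ and $n$ in both coordinates preserves all relations and all atoms of $\psi$. Since $\psi$ holds at $(0,n)$, it holds at $(n,0)$. So $K_b(\psi\to p)$ fails at $o$.

(4) Consider
$$\{[e]K_bp,\ \neg K_bp\}\cup\{K_a\psi\to K_b\psi:\psi\in\mathcal S\}.$$
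If all the implications hold at $w$, then $R_b^e[w]=R_b[w]$, so the first two formulas cannot both hold there. Given a finite subset, build the grid from atoms $q_n,r_n$ that do not occur in it. The symmetry in (3) now applies for every $n\ge 1$, so the subset holds at $o$. ∎

### 3.2 System IKS\* of Knowledge Sharing

The finitary base **B** consists of propositional logic with modus ponens and the following principles. Those from Inv to N$_s$ are taken unchanged from **IKS**.

| Name | Axiom or rule |
|---|---|
| S5 | the S5 axioms and necessitation for each $K_c^\sigma$ |
| Inv | $(p\to[e]p)\wedge(\neg p\to[e]\neg p)$ |
| Rev, D | $\neg[e]\varphi\leftrightarrow[e]\neg\varphi$ |
| K$_\triangleright$ | $[e](\varphi\to\psi)\to([e]\varphi\to[e]\psi)$ |
| N$_s$ | from $\varphi$ infer $[e]\varphi$ |
| Com | $[e]K_c^\sigma\varphi\leftrightarrow K_c^{e\sigma}[e]\varphi$ |
| Int | $K_c\varphi\to K_c^\sigma\varphi$ |
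| Inc | $\chi\to K_c^\sigma\chi$, for $\chi\in X_c^\sigma$ |

The replacement for Int⁺ compares two states, so we need notation for formulas that describe several states at once. Let $\Box$ range over the modalities $K_c^\sigma$.

**Definition 3.2 (Diagrams).** A *diagram* $T$ is a finite rooted tree with a finite set $\ell(x)$ of formulas at each node $x$ and a modality $\Box$ on each edge. Put
$$\delta_x(T)=\bigwedge\ell(x)\ \wedge\bigwedge_{y\text{ a child of }x}\neg\Box_y\neg\,\delta_y(T),$$
where $\Box_y$ labels the edge from $x$ to $y$. We write $\delta(T)$ for this formula at the root, and $T+x{:}\varphi$ for the result of adding $\varphi$ to $\ell(x)$. Two nodes are *$c$-linked* if every edge on the undirected path between them carries a modality of agent $c$. This is an equivalence relation.

Suppose that $x$ and $y$ are $c$-linked in $T$, that $K_c^\sigma\varphi\in\ell(x)$, and that $\neg\varphi\in\ell(y)$. Then $c$ must be told something that separates $x$ from $y$:
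$$\delta(T)\to\bigvee_{\chi\in X_c^\sigma}\delta(T+x{:}\chi+y{:}\neg\chi).\tag{Sep}$$

Infinite disjunctions are not formulas. We read an expression $\alpha\to\bigvee_i\beta_i$ as the rule *from $\neg\beta_i$ for all $i$, infer $\neg\alpha$*.

The system **IKS\*** is **B** with Sep. Precisely, $\Sigma\vdash\varphi$ means that $\varphi$ lies in the least set that contains $\Sigma$ and the theorems of **B** and is closed under modus ponens and Sep. We write $\Sigma\models\varphi$ when, in every sharing model, $\varphi$ holds at each state that satisfies $\Sigma$.

**Theorem 3.3.** *For every message set $\mathcal S$ and all $\Sigma\cup\{\varphi\}\subseteq\mathcal L^*$,*
$$\Sigma\vdash\varphi\iff\Sigma\models\varphi.$$
*In particular, with basic messages and the uniform update, the system is sound and strongly complete over all models.*

The theorem covers premises and conclusions in $\mathcal L_{IKS}$ and $\mathcal L_{AK}$, although derivations may pass through the auxiliary modalities.

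**Proposition 3.4 (Soundness).** *If $\Sigma\vdash\varphi$, then $\Sigma\models\varphi$.*

*Proof.* Int and Inc follow from $(\dagger)$. The other axioms of **B** hold in all structures, directly by Definition 2.2. The rules of **B** preserve validity, because sharing models are closed under $M\mapsto M|_e$.

It remains to show that Sep preserves truth at a state $w$. The formula $\delta(T)$ holds at $w$ exactly when some map $f$ from nodes to states sends the root to $w$, sends each edge into the relation of its modality, and makes $\ell(z)$ true at $f(z)$ for every node $z$.

Take such an $f$. Since $x,y$ are $c$-linked and every $R_c^\rho$ is contained in $R_c$, we have $f(x)R_cf(y)$. The labels $K_c^\sigma\varphi$ and $\neg\varphi$ show that $f(y)\notin R_c^\sigma[f(x)]$. By $(\dagger)$ and closure under negation, some $\chi\in X_c^\sigma$ holds at $f(x)$ and fails at $f(y)$. The same $f$ verifies the disjunct for $\chi$. ∎

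**Lemma 3.5 (Saturation).** *Suppose that $\Sigma\nvdash\varphi_0$. There is a rooted tree, with a modality on each edge and a maximal **B**-consistent set $\Gamma_x$ at each node $x$, such that:*

- *(a) the set at the root includes $\Sigma\cup\{\neg\varphi_0\}$;*
- *(b) if $\Box\varphi\in\Gamma_x$ and $y$ is a $\Box$-child of $x$, then $\varphi\in\Gamma_y$;*
- *(c) if $\neg\Box\varphi\in\Gamma_x$, then $\neg\varphi\in\Gamma_y$ for some $\Box$-child $y$ of $x$;*
- *(d) if $x,y$ are $c$-linked, $K_c^\sigma\varphi\in\Gamma_x$ and $\neg\varphi\in\Gamma_y$, then $\chi\in\Gamma_x$ and $\neg\chi\in\Gamma_y$ for some $\chi\in X_c^\sigma$.*

*Proof.* Call a diagram $T$ *open* if $\Sigma\nvdash\neg\delta(T)$. We use one observation.

> (∗) Let $T_1,\dots,T_n$, with $n\ge0$, differ from an open $T$ only in the subtree at $x$. If **B** proves $\delta_x(T)\to\bigvee_i\delta_x(T_i)$, then some $T_i$ is open.

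Indeed, conjunctions and diamonds are monotone and distribute over finite disjunctions. Passing from $x$ up to the root therefore gives $\delta(T)\to\bigvee_i\delta(T_i)$ in **B**. The case $n=0$ says that every $\delta_x(T)$ in an open diagram is **B**-consistent.

Each of the following tasks can be carried out on an open diagram so that the result is open.

- *Decide.* Given a node $x$ and a formula $\varphi$, add $\varphi$ or $\neg\varphi$ to $\ell(x)$. This is (∗) with $n=2$.
- *Branch.* Given $\neg\Box\varphi\in\ell(x)$, attach a new $\Box$-child of $x$ with label $\{\neg\varphi\}$. This is (∗) with $n=1$.
- *Separate.* Given $c$-linked $x,y$ with $K_c^\sigma\varphi\in\ell(x)$ and $\neg\varphi\in\ell(y)$, add some $\chi\in X_c^\sigma$ to $\ell(x)$ and $\neg\chi$ to $\ell(y)$. If no choice gave an open diagram, Sep would yield $\Sigma\vdash\neg\delta(T)$.

Take natural numbers as nodes. There are then countably many tasks, and we list them so that each occurs infinitely often. Start with a single node labelled $\{\neg\varphi_0\}$, which is open. Go through the list, carrying out each task whose conditions are met. Take the union of the resulting diagrams, and let $\Gamma_x$ be the union of the labels at $x$.

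Once the conditions of a task are met they remain so, and the task is eventually carried out. This gives (c) and (d), and shows that $\Gamma_x$ contains each formula or its negation. By (∗) with $n=0$, every finite subset of $\Gamma_x$ is **B**-consistent.

If (b) failed, then at some stage $\delta_x(T)$ would imply both $\Box\varphi$ and $\neg\Box\varphi$ in **B**, contradicting (∗). If (a) failed, then at some stage the root would carry $\neg\theta$ for some $\theta\in\Sigma$, and we would have $\Sigma\vdash\neg\delta(T)$. ∎

**Definition 3.6 (Tree Model).** Let the structure $M$ have the nodes of this tree as its states. Put $V(p)=\{x:p\in\Gamma_x\}$ and
$$xR_c^\sigma y\iff x,y\text{ are }c\text{-linked and }\Gamma_x\cap X_c^\sigma=\Gamma_y\cap X_c^\sigma.$$

These are equivalence relations. Since $X_c^\varepsilon$ is generated by $\top$, the relation $R_c$ is simply that of being $c$-linked.

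**Lemma 3.7.** *$K_c^\sigma\varphi\in\Gamma_x$ if and only if $\varphi\in\Gamma_y$ for all $y\in R_c^\sigma[x]$.*

*Proof.* The implication from left to right is (d). Conversely, let $\neg K_c^\sigma\varphi\in\Gamma_x$. By (c), $x$ has a $K_c^\sigma$-child $y$ with $\neg\varphi\in\Gamma_y$. By Inc and (b), $\Gamma_x\cap X_c^\sigma\subseteq\Gamma_y$. As $X_c^\sigma$ is closed under negation, $\Gamma_x$ and $\Gamma_y$ agree on it. Hence $xR_c^\sigma y$. ∎

**Lemma 3.8 (Truth Lemma).** *For every formula $\varphi$, history $\tau$ and node $x$,*
$$M|_\tau,x\models\varphi\iff[\tau]\varphi\in\Gamma_x.$$

*Proof.* The system **B** proves
$$\begin{aligned}
[\tau]p&\leftrightarrow p, & [\tau](\varphi\wedge\psi)&\leftrightarrow[\tau]\varphi\wedge[\tau]\psi,\\
[\tau]\neg\varphi&\leftrightarrow\neg[\tau]\varphi, & [\tau]K_c^\sigma\varphi&\leftrightarrow K_c^{\tau\sigma}[\tau]\varphi.
\end{aligned}$$
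For a single act these follow from Inv, Rev, D, Com and the normality of $[e]$. To pass from $\tau$ to $e\tau$, put $[e]$ in front of both sides, using N$_s$ and K$_\triangleright$, and apply the case of a single act.

Now use induction on $\varphi$, for all $\tau$ and $x$ together. These equivalences settle atoms and connectives. The case of $[e]\varphi$ is the induction hypothesis for $\varphi$ and $\tau e$. Finally,
$$\begin{aligned}
M|_\tau,x\models K_c^\sigma\varphi
&\iff[\tau]\varphi\in\Gamma_y\text{ for all }y\in R_c^{\tau\sigma}[x]&&\text{(induction hypothesis)}\\
&\iff K_c^{\tau\sigma}[\tau]\varphi\in\Gamma_x&&\text{(Lemma 3.7)}\\
&\iff[\tau]K_c^\sigma\varphi\in\Gamma_x.&&\qquad\blacksquare
\end{aligned}$$

*Proof of Theorem 3.3.* Soundness is Proposition 3.4. Suppose that $\Sigma\nvdash\varphi_0$, and form $M$ as above. By Lemma 3.8 with $\tau=\varepsilon$, the formulas true at $x$ are exactly those in $\Gamma_x$. Definition 3.6 therefore says that $(\dagger)$ holds, so $M$ is a sharing model. Its root satisfies $\Sigma$ and falsifies $\varphi_0$. ∎

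### 3.3 Other Systems

One can instead keep Dong's idea of a single witnessing message, at the price of restricting the models. Call a sharing model *witnessed* if, wherever $K_c^\sigma\varphi$ holds, so does $\chi\wedge K_c(\chi\to\varphi)$ for some $\chi\in X_c^\sigma$.

Every finite sharing model is witnessed. For each $u\in R_c[w]\setminus R_c^\sigma[w]$, use $(\dagger)$ to choose a member of $X_c^\sigma$ that is true at $w$ and false at $u$, and let $\chi$ be the conjunction.

For a diagram with $K_c^\sigma\varphi\in\ell(x)$, consider the rule
$$\delta(T)\to\bigvee_{\chi\in X_c^\sigma}\delta\big(T+x{:}\,(\chi\wedge K_c(\chi\to\varphi))\big).\tag{Wit}$$

For $e=a\triangleright b$, each $\chi\in X_b^e$ is a message equivalent to $K_a\chi$. So Wit and Com yield
$$[e]K_b\varphi\to\bigvee_{\psi\in\mathcal S}\big(K_a\psi\wedge K_b(\psi\to[e]\varphi)\big).$$
This is Int⁺ with the message evaluated before the update instead of after it.

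**Theorem 3.9.** *For every message set $\mathcal S$, the system obtained by replacing Sep with Wit is sound and strongly complete over witnessed sharing models.*

*Proof.* For soundness, take $f$ as in Proposition 3.4 and choose a witness $\chi$ at $f(x)$.

For completeness, replace *Separate* by the task of adding some $\chi\wedge K_c(\chi\to\varphi)$, with $\chi\in X_c^\sigma$, to a label containing $K_c^\sigma\varphi$. By Wit this can be done so that the diagram stays open. Clauses (a)–(c) hold as before, and we check (d).

By S5 and Int, the base **B** proves $K_c\theta\to K_c^\rho K_c\theta$ and $\neg K_c\theta\to K_c^\rho\neg K_c\theta$. So, by (b), $c$-linked nodes contain the same formulas of the form $K_c\theta$. In the situation of (d), choose $\chi\in X_c^\sigma$ with $\chi\wedge K_c(\chi\to\varphi)\in\Gamma_x$. Then $K_c(\chi\to\varphi)\in\Gamma_y$, and $\neg\varphi\in\Gamma_y$ gives $\neg\chi\in\Gamma_y$.

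The rest of the proof is unchanged. By the Truth Lemma and the new task, the tree model is witnessed. ∎

## 4 Related Work

### 4.1 Methods for Completeness

The closest work is [6], which supplies the operators, their semantics and the finitary axioms that we keep or adapt. It follows the detour method of Wang and Cao [12]. Updates become transitions inside an extended model, six normality conditions are checked in the canonical model, and a bisimulation argument carries truth back to the intended semantics. Here all updates share one set of states, and the relations are defined by the condition $(\dagger)$ that they must satisfy. The normality conditions and the bisimulation argument thus disappear.

The technique of Lemma 3.5 is classical. Describing a finite tree by one formula goes back to Kripke's tableaux [11] and is used in Kashima's sequent calculi [10]. Growing a model by removing defects is the step-by-step method [5, Section 4.6]. Stating infinitary rules inside modal contexts and meeting them in a Henkin construction follows Goldblatt [8].

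### 4.2 Information Pooling

Ågotnes and Wáng [1] and Baltag and Smets [3] axiomatize updates that intersect accessibility relations. Com follows the pattern of their reduction laws, with histories in place of groups. Balbiani, van Ditmarsch and Lerouvillois [2] use histories and an infinitary rule for an asynchronous intersection update. In these logics an agent can transmit distinctions that no formula expresses, so their semantics differs from the one treated here.

Witnessed models adapt the principle of full communication of van der Hoek, van Linder and Meyer [9]. Galimullin and Kuijer [7] distinguish sharing one formula from sharing a set of formulas. They also observe that the semantics becomes underdetermined when messages may mention the pooling operator.

### 4.3 Ceteris Paribus

By $(\dagger)$, each $K_c^\sigma$ is a *ceteris paribus* modality in the sense of van Benthem, Girard and Roy [4], a connection that Dong already draws for $K^a_b$. Inc is the familiar principle that the formulas held fixed keep their values. The axiomatization in [4] holds finitely many formulas fixed, whereas Sep handles the infinite sets $X_c^\sigma$.

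## 5 Conclusions

The printed systems **IKS** and **AK** are unsound. For the uniform update, a sound and strongly complete system results once each eliminated state is allowed its own separating message. The proof needs one tree construction and one truth lemma. The same construction handles a single witnessing message over witnessed sharing models, which include all finite ones.

We have not axiomatized the local update, or the extensions by distributed knowledge and permission. We also leave open whether the auxiliary modalities can be avoided by a comparably simple system written entirely in $\mathcal L_{IKS}$.

## References

[1] T. Ågotnes and Y. N. Wáng, Resolving distributed knowledge, *Artificial Intelligence* 252 (2017), 1–21.

[2] P. Balbiani, H. van Ditmarsch and C. Lerouvillois, Resolving asynchronous distributed knowledge, arXiv:2606.31855 (2026).

[3] A. Baltag and S. Smets, Learning what others know, arXiv:2109.07255 (2021).

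[4] J. van Benthem, P. Girard and O. Roy, Everything else being equal: a modal logic for ceteris paribus preferences, *Journal of Philosophical Logic* 38 (2009), 83–125.

[5] P. Blackburn, M. de Rijke and Y. Venema, *Modal Logic*, Cambridge University Press, 2001.

[6] H. Dong, Permissible knowledge pooling, arXiv:2404.03418 (2024).

[7] R. Galimullin and L. B. Kuijer, Varieties of distributed knowledge, *Advances in Modal Logic* 2024; arXiv:2505.06619.

[8] R. Goldblatt, *Mathematics of Modality*, CSLI Publications, 1993.

[9] W. van der Hoek, B. van Linder and J.-J. Meyer, Group knowledge is not always distributed (neither is it always implicit), *Mathematical Social Sciences* 38 (1999), 215–240.

[10] R. Kashima, Cut-free sequent calculi for some tense logics, *Studia Logica* 53 (1994), 119–135.

[11] S. A. Kripke, Semantical analysis of modal logic I: normal modal propositional calculi, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 9 (1963), 67–96.

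[12] Y. Wang and Q. Cao, On axiomatizations of public announcement logic, *Synthese* 190 (2013), 103–134.
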